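# Polynomial-time learning of approximate Gaussian mixtures with the optimal approximation factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers need a dimension-free number of steps when the target is close to a mixture of $K$ isotropic Gaussians, but the known bounds take accurate scores as given. This paper addresses the learning phase. Let $\nu$ be an arbitrary data distribution on $\mathbb R^d$, and let $p=\nu*\mathcal N(0,I_d)$ be the noised distribution targeted by an early-stopped diffusion model. Given samples from $\nu$, or samples carrying any fixed fraction less than one of the noise variance, our algorithm runs in time $\mathrm{poly}(d,K,1/\varepsilon)$. Its squared Hellinger error is at most twice that of the best $K$-component mixture, plus $\varepsilon$. No condition is placed on the separation, weights, means or approximation error, and no estimator using polynomially many samples can improve the factor two. The learned scores give an end-to-end guarantee for DDPM whose step count and error are both free of $d$. With samples from $p$ itself, we obtain factor six in time $\mathrm{poly}(d)K^{O(\log\log K)}$ at fixed accuracy.

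## 1 Introduction

Diffusion models generate data by reversing a Gaussian noising process (Ho et al., 2020). General convergence bounds ask for a number of denoising steps polynomial in the dimension, yet far fewer are used in practice. Li, Cai and Wei (2025) offered an explanation based on Gaussian mixture models (GMMs). Write $\mathcal G_K$ for the class of densities

$$q=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,I_d).$$

They showed that targets near $\mathcal G_K$ can be sampled in a number of steps that depends at most logarithmically on $d$ and $K$. Allowing an approximation error matters here, since real data never follow a finite mixture exactly.

### 1.1 Diffusion models and sampling efficiency

Suppose the target is within total variation (TV) distance $\varepsilon_{\mathsf{apprx}}$ of a mixture in $\mathcal G_K$ with polynomially bounded means. Li, Cai and Wei bound the TV error after $T$ steps of the denoising diffusion probabilistic model (DDPM) by

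$$\widetilde O\big(T^{-1}+\varepsilon_{\mathsf{score}}+\sqrt{d\,\varepsilon_{\mathsf{apprx}}}\big).\tag{1}$$

Later work replaced $\log K$ by information measures (Aghapour and Bayraktar, 2026; Wainwright, 2026) and developed high-accuracy samplers (Chen et al., 2026; Gatmiry et al., 2026). All of these results assume a small score error $\varepsilon_{\mathsf{score}}$. Li, Cai and Wei close their paper by asking for a theory that includes the learning phase.

### 1.2 Learning approximate GMMs

Learning a distribution that is merely close to a model is called agnostic learning. For GMMs, polynomially many samples suffice (Ashtiani et al., 2018), so the difficulty is computational. The standard robust algorithms for mixtures without separation run in polynomial time only for fixed $K$ (Diakonikolas et al., 2016; Bakshi et al., 2022).

Diffusion targets have additional structure. The sampler is usually stopped at a positive noise level, so its target is a Gaussian convolution. These convolutions are also exactly the TV limits of identity-covariance GMMs, and hence the class on which such mixtures are universal approximators. This suggests the following question.

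> *Can an arbitrary noised distribution be learned in polynomial time, nearly as accurately as its best GMM approximation?*

**Main contributions.** The answer is yes whenever the training samples are less noisy than the target by a constant factor. In time $\mathrm{poly}(d,K,1/\varepsilon)$ we construct a density $\widehat p$ with

$$\mathsf H^2(p,\widehat p)\le 2\inf_{q\in\mathcal G_K}\mathsf H^2(p,q)+\varepsilon .$$

A sharper form of this inequality is statistically optimal at every level of misspecification. We also show that the convolution structure is needed: if the target's noise variance is lowered by any constant factor, statistical query algorithms require superpolynomial resources.

### 1.3 Other related works

**Well-specified mixtures.** Diakonikolas and Kane (2020) learn $\mathcal G_K$ in time $\mathrm{poly}(d)(K/\varepsilon)^{O(\log^2K)}$. Gatmiry, Kelner and Lee (2024) give a quasi-polynomial algorithm through score matching. Building on Liu and Li (2022), Diakonikolas and Kane (2024) reach polynomial time when the means lie in a ball of radius $O(\sqrt{\log K})$. Recent work on efficient density estimation for mixtures includes He and Cheng (2026), Tuan and Hiep (2026), and the preprint arXiv:2612.38154.

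**Robust estimation.** For separated mixtures, sum-of-squares methods tolerate outliers, with quasi-polynomial cost at the optimal separation (Hopkins and Li, 2018; Kothari et al., 2018). Corruption that occurs before Gaussian noise is added is known as mean-shift contamination. Diakonikolas et al. (2025) study it for a single Gaussian.

**Origins of the techniques.** Our search procedure combines two ideas. The first is the resampling argument of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), which Bshouty et al. (2005) adapted to correlated samples. The second is iterated projection, as used by Liu and Li (2022) and, in agnostic quantum tomography, by Bakshi et al. (2025).

The fitting step is a boosting argument in the style of Trevisan et al. (2009). It enforces the optimality condition for mixture likelihoods (Lindsay, 1983), whose link to Hellinger robustness appears in Baraud and Birgé (2018). Refining centers by denoising at successive noise levels follows Gatmiry, Kelner and Lee (2024).

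### 1.4 Notation

Let $\gamma_a$ be the density of $\mathcal N(a,I_d)$, let $\gamma=\gamma_0$, and put $f^{(v)}=f*\mathcal N(0,vI_d)$. The affinity of nonnegative functions is $\mathsf A(f,g)=\int\sqrt{fg}$. For probability densities, $\mathsf H^2=1-\mathsf A$, and $\mathsf H^2\le\mathsf{TV}\le\sqrt2\,\mathsf H$.

The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations, standard function evaluations and Gaussian draws.

## 2 Preliminaries for diffusion models

**The DDPM sampler.** Fix $\alpha_t\in(0,1)$ and set $\overline\alpha_t=\prod_{i\le t}\alpha_i$. The forward process has marginals $X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}\,W$, with $W$ standard Gaussian. Given estimates $\widehat s_t$ of the scores $\nabla\log p_{X_t}$, DDPM draws $Y_T\sim\gamma$ and iterates

$$Y_{t-1}=\frac{Y_t+(1-\alpha_t)\widehat s_t(Y_t)}{\sqrt{\alpha_t}}+\sqrt{1-\alpha_t}\,Z_t,\qquad t=T,\dots,1,\tag{2}$$

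with independent $Z_t\sim\gamma$. We allow the score estimates to be randomized.

**Splitting a noisy sample.** Suppose $V\sim\mathcal N(\sqrt u\,a,I_d)$ with $a$ unknown, and $\sum_i u_i\le u$. Apply a suitable orthogonal transformation to $V$ and fresh Gaussian vectors. This produces independent vectors with laws $\mathcal N(\sqrt{u_i}\,a,I_d)$, without knowledge of $a$.

## 3 Main results

We normalize the component variance to one.

**Assumption 1.** The target is $p=\nu*\mathcal N(0,I_d)$, where $\nu$ is an arbitrary probability measure on $\mathbb R^d$.

**Assumption 2.** The training samples are i.i.d. from $\nu*\mathcal N(0,(1-\delta)I_d)$, for a known $\delta\in[0,1]$.

The case $\delta=1$ is ordinary training on clean data. The case $\delta=0$ means sampling from $p$ itself.

**Theorem 1.** *Suppose Assumptions 1–2 hold with $\delta>0$. Given $K\ge1$ and $\varepsilon\in(0,1/2)$, an algorithm using*

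$$d^C(K/\varepsilon)^{C\log(2/\delta)}\tag{3}$$

*samples and expected time returns a density $\widehat p$ with the following property. For every fixed $q\in\mathcal G_K$, with probability at least $0.9$,*

$$\mathsf A(p,\widehat p)\ge\mathsf A(p,q)^2-\varepsilon.\tag{4}$$

*In particular, $\mathsf H^2(p,\widehat p)\le2\mathsf H^2(p,q)+\varepsilon$. Within expected time (3), one can sample $\widehat p$ exactly and evaluate it up to normalization.*

Inequality (4) remains informative when the best mixture explains only a small part of the target. It cannot be improved, even with clean data and unlimited computation.

**Theorem 2.** *Fix integers $1\le K<M$ and let $d\to\infty$. For every estimator using at most $\exp(d^{1/5})$ samples from $\nu$, there are $\nu$ and $q\in\mathcal G_K$ such that*

$$\mathsf A(p,q)^2\ge K/M-o(1),\qquad\mathbb E\,\mathsf A(p,\widehat p)\le K/M+o(1).$$

The ratio of squared Hellinger errors is therefore at least $1+\sqrt{K/M}-o(1)$, which approaches two as $K/M\to1$.

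**End-to-end theory for DDPM.** The scores of $\widehat p$ at positive noise levels can be computed efficiently.

**Corollary 1.** *In Theorem 1, suppose $\mathsf{TV}(p,q)\le\varepsilon_{\mathsf{apprx}}$ and $\max_k\|\mu_k\|\le T^{c_R}$. Set $\alpha_t=e^{-h}$, where $h=(2c_R+1)\log T/T\le1$. There are score estimates, learned and evaluated in time polynomial in (3) and $T$, such that with probability at least $0.9$ over training,*

$$\mathsf{TV}(p,p_{Y_0})\lesssim\sqrt{\frac{\log(2K)\log T}{T}}+\sqrt{(\varepsilon_{\mathsf{apprx}}+\varepsilon)\log(K/\varepsilon)}.$$

*The implied constants depend only on $c_R$.*

**Training at the target noise level.** When $\delta=0$, the running time is slightly superpolynomial in $K$.

**Corollary 2.** *Under Assumption 1, samples from $p$ suffice to obtain $\mathsf H^2(p,\widehat p)\le6\mathsf H^2(p,q)+\varepsilon$ with probability at least $0.9$, for every fixed $q\in\mathcal G_K$. The output is a sampler, and the expected time is*

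$$d^C(K/\varepsilon)^{O(\log\log(3K)+\log(1/\varepsilon))}.$$

**The role of Assumption 1.** A statistical query of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function up to error $\tau$.

**Proposition 1.** *Fix $\beta\in(0,1]$ and let $d=K\to\infty$. There is a random measure $\nu$ such that $p=\nu*\mathcal N(0,(1-\beta)I_d)$ is always within TV distance $K^{-1/4}$ of $\mathcal G_K$, and the following holds for some $c=c(\beta)>0$. Every algorithm making at most $K^{c\log K}$ queries to $\nu$, of tolerance $K^{-c\log K}$, has $\mathbb E\,\mathsf A(p,\widehat p)=o(1)$ against some valid oracle.*

**Intuition.** Closeness of $p$ to a GMM does not make $\nu$ clustered. For example, $\nu=\mathcal N(0,\eta d^{-1/2}I_d)$ gives $\mathsf{TV}(p,\gamma)=O(\eta)$, although its samples lie about $\sqrt{2\eta}\,d^{1/4}$ apart. We therefore do not try to recover $\nu$. We instead seek a density that satisfies, up to truncation,

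$$\int\frac{p\,\gamma_a}{\widehat p}\le1+O(\varepsilon)\qquad\text{for every relevant mean }a.\tag{5}$$

Hölder's inequality turns (5) into (4).

Finding a mean that violates (5) is a nonconvex problem. To improve $\widehat p$, however, any bounded test that distinguishes it from $p$ will do. Given the clean point, the noisy coordinates are independent, and Assumption 2 lets us partially resample them. This makes it possible to build such a test one coordinate at a time.

**Comparisons to prior literature.** Relative to (1), Corollary 1 removes the assumption on the scores and replaces the factor $d$ in the approximation term by $\log(K/\varepsilon)$. It requires Assumptions 1–2, and its discretization term decays more slowly in $T$. To our knowledge, Theorem 1 is the first guarantee for mixtures without separation that is jointly polynomial in $d$, $K$ and $1/\varepsilon$ and tolerates a constant approximation error.

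## 4 Analysis

This section proves Theorem 1. The lemmas are proved in Appendix A and the remaining results in Appendix B.

### 4.1 Preliminaries

It suffices to prove (4) with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon$ below an absolute constant. By adding noise to the samples, we may assume $\delta\le1/8$. Put

$$N=K/\varepsilon,\qquad L=\log N,\qquad R=60\sqrt L.$$

The algorithm estimates polynomially many bounded expectations, each with fresh samples. By Hoeffding's inequality, all meet their prescribed accuracies with probability at least $0.99$. Statements below are understood on this event.

We use two standard facts.

*Reverse hypercontractivity* (Borell, 1982). If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_d$, where $0\le\rho\le1/2$, then all $[0,1]$-valued $f,g$ satisfy

$$\mathbb E[f(Z)g(Z')]\ge(\mathbb Ef\,\mathbb Eg)^2.\tag{6}$$

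*De Bruijn's identity.* For the densities used below, which are bounded by multiples of finite Gaussian mixtures,

$$\int_0^\infty\mathbb E_{f^{(v)}}\big\|\nabla\log f^{(v)}-\nabla\log g^{(v)}\big\|^2\,dv\le2\,\mathsf{KL}(f\|g).\tag{7}$$

### 4.2 Step 1: Detecting a discrepancy

The following lemma is the main ingredient. The weight $\Omega$ is arbitrary, so the lemma can be applied repeatedly as the model changes.

**Lemma 1.** *Suppose Assumptions 1–2 hold with $0<\delta\le1/8$. Let $\Omega:\mathbb R^d\to[0,1]$, $\kappa\in[0,1]$ and $\tau\in(0,1/2)$, and define*

$$\Delta(\phi)=\int\phi\,\Omega\,p-\kappa\int\phi\,\gamma.$$

*Using $\mathrm{poly}(d/\tau)$ time, samples and evaluations of $\Omega$, a procedure does one of the following:*

1. *It returns $\phi:\mathbb R^d\to[-1,1]$, computable in time $\mathrm{poly}(d/\tau)$, with $\Delta(\phi)\ge\zeta:=(\tau/d)^C$.*
2. *It certifies that $|\Delta(e^{i\langle b,\cdot\rangle})|\le\tau$ whenever $\|b\|^2\le\delta\log(1/\tau)$.*

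A one-dimensional approximation converts the second outcome into control of Gaussian likelihood ratios.

**Lemma 2.** *Let $r\in[0,R]$ and $m=\lceil50R^2\rceil$. There is a nonnegative finite sum $\Phi(u)=\sum_jc_je^{i\omega_ju}$, with $|\omega_j|\le\sqrt\delta R$ and $\sum_j|c_j|\le(289/\delta)^m$, such that*

$$\Phi(u)\ge(1-e^{-R^2})e^{ru-r^2/2}\quad(|u|\le4R),\qquad\mathbb E_{Z\sim\mathcal N(0,1)}\Phi(Z)\le1+e^{-R^2}.$$

### 4.3 Step 2: Fitting a density near given centers

For a finite set $S\subset\mathbb R^d$, let $\overline\gamma=|S|^{-1}\sum_{c\in S}\gamma_c$.

**Lemma 3.** *In time $\Gamma=(d|S|)^CN^{C\log(2/\delta)}$, one can construct a density $\widehat p\propto g\overline\gamma$, where $g$ is explicit, $\varepsilon\le g\le\varepsilon\Gamma$, and $\widehat p\ge\varepsilon\overline\gamma/2$. For every $a$ with $\mathrm{dist}(a,S)\le R$, there is a set $G_a$ such that*

$$\int_{G_a^c}\gamma_a\le N^{-3},\qquad\int_{G_a}\frac{p\,\gamma_a}{\widehat p}\le1+C\varepsilon.\tag{8}$$

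Rejection sampling from $\overline\gamma$ produces a draw from $\widehat p$ in at most $\Gamma$ trials on average.

The same method estimates scores. If $X\sim\widehat p$ and $y=X+\sqrt vZ$, then $\nabla\log\widehat p^{(v)}(y)=v^{-1}\mathbb E[X-y\mid y]$. Under the prior $\overline\gamma$, the posterior is an explicit GMM with weights $w_c\propto e^{-\|y-c\|^2/(2(1+v))}$. Their entropy is at most $\log|S|$, so

$$\sum_cw_c\|y-c\|^2\le\mathrm{dist}(y,S)^2+2(1+v)\log|S|.$$

Rejection sampling with weight $g$ therefore gives an unbiased score estimate with variance at most

$$\Gamma v^{-2}\big(\mathrm{dist}(y,S)^2+d+2(1+v)\log|S|\big).\tag{9}$$

### 4.4 Step 3: Finding the centers

Call $a\in\mathbb R^d$ *heavy* if $\int\min(p,\gamma_a)\ge N^{-2}$.

**Lemma 4.** *Given the output of Lemma 3, one can generate a random point $\widehat a$ in expected time $\mathrm{poly}(\Gamma)$ such that every heavy $a$ with $\mathrm{dist}(a,S)\le R$ satisfies*

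$$\mathbb P(\|\widehat a-a\|\le R/2)\ge N^{-2}/4.$$

Fix $q\in\mathcal G_K$, and let $J\ge0$ be minimal with $2^J\ge\sqrt d$. We construct sets $S_J,\dots,S_0$ such that each heavy mean of $q$ lies within $2^jR$ of $S_j$. The set $S_j$ consists of

$$n_j=\big\lceil4N^2\log\big(100K(j+1)^2\big)\big\rceil$$

independent candidates.

For $S_J$, draw the candidates from $p$. The ball of radius $\sqrt d+\sqrt{2\log(2N^2)}\le2^JR$ around $a$ misses at most $N^{-2}/2$ of the mass of $\gamma_a$. If $a$ is heavy, this ball therefore has $p$-mass at least $N^{-2}/2$.

Given $S_j$ with $j\ge1$, consider $\nu*\mathcal N(0,4^jI_d)$ and rescale space by $2^{-j}$. Heavy points remain heavy, because adding noise decreases TV distance. Since $\frac78\cdot4^j\ge1$, we can simulate training data with $\delta=1/8$ for this rescaled problem. Lemmas 3 and 4 then supply the candidates for $S_{j-1}$.

The probability of missing a heavy mean at some stage is at most $\sum_jKe^{-n_j/(4N^2)}<0.02$.

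### 4.5 Step 4: Controlling the approximation error

Let $\widehat p$ be the output of Lemma 3 for $S=S_0$. Split $q=q_{\mathrm H}+q_{\mathrm L}$ into its heavy and remaining components, and put

$$q^\circ=\sum_{k:\ \mu_k\text{ heavy}}\pi_k\gamma_{\mu_k}\mathbf 1_{G_{\mu_k}}.$$

By Cauchy–Schwarz,

$$\mathsf A(p,q_{\mathrm L})^2\le\int\min(p,q_{\mathrm L})\int\max(p,q_{\mathrm L})\le2KN^{-2}\le2\varepsilon^2.$$

Also $\int(q_{\mathrm H}-q^\circ)\le\varepsilon^2$. Subadditivity of the square root gives

$$\mathsf A(p,q)\le\mathsf A(p,q^\circ)+3\varepsilon.\tag{10}$$

Averaging (8) yields $\int pq^\circ/\widehat p\le1+C\varepsilon$. Now write

$$\sqrt{pq^\circ}=\Big(\frac{pq^\circ}{\widehat p}\Big)^{1/4}(p\widehat p)^{1/4}(q^\circ)^{1/4}.$$

Hölder's inequality with exponents $4,2,4$ shows that $\mathsf A(p,q^\circ)^2\le(1+C\varepsilon)\mathsf A(p,\widehat p)$. The same argument applies with $p$ and $q^\circ$ exchanged. Together with (10), this gives

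$$\min\{\mathsf A(p,\widehat p),\ \mathsf A(q_{\mathrm H},\widehat p)\}\ge\mathsf A(p,q)^2-C\varepsilon.\tag{11}$$

There are $O(\log(2d))$ stages, each of cost at most (3). This proves Theorem 1. ∎

## 5 Discussion

For noised data, polynomial time suffices to compete with the best Gaussian mixture, and the resulting approximation factor is statistically optimal.

Three limitations remain. First, when the training data and the target have the same noise level, we do not obtain polynomial time. Removing the $\log\log K$ and $\log(1/\varepsilon)$ from the exponent in Corollary 2 is open. Second, the exponents in (3) are very large, and the algorithm is not gradient-based score matching. Third, the components share one isotropic covariance.

## Appendix A: Proof of technical lemmas

### A.1 Proof of Lemma 1

Let $U\sim\nu$ be the clean point behind a training sample. Since $1/(1-\delta)\ge1+\delta$, splitting the sample gives vectors

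$$Y,Y'\sim\mathcal N(\sqrt\delta\,U,I_d),\qquad Z\sim\mathcal N(\sqrt{1-\delta}\,U,I_d),$$

independent given $U$. Then $X=\sqrt\delta\,Y+\sqrt{1-\delta}\,Z$ has law $p$. Moreover,

$$Y=\sqrt\delta\,X+\sqrt{1-\delta}\,G,\tag{12}$$

where $G\sim\gamma$ is independent of $(U,X)$.

Write $\mathbb E_0$ for expectation when $U=0$. For a function $\phi$ of $X$ and an independent Gaussian seed, set $\Delta(\phi)=\mathbb E[\Omega(X)\phi]-\kappa\mathbb E_0\phi$. By (12), this covers functions of $Y$.

We will construct polynomially many such tests, bounded by one, and an inverse polynomial $\zeta_0$. They will have the property that outcome 2 holds if every test satisfies $|\Delta|\le\zeta_0$.

This suffices. If a test has $|\Delta|>\zeta_0$, then at least a $\zeta_0/4$ fraction of seeds give a deterministic test with $|\Delta|\ge\zeta_0/2$. Sample seeds and estimate each discrepancy to within $\zeta_0/8$. If an estimate has magnitude at least $3\zeta_0/8$, return that test with the appropriate sign. Otherwise report outcome 2.

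**Discretization and parameters.** Partition $\mathbb R$ into $B$ intervals of equal standard Gaussian mass. Let $[Y]$ replace each coordinate by the median of its interval. The first test is

$$\phi_0=\min\{1,\|Y-[Y]\|/\tau\}.$$

Since $\mathbb E_0|Y_1-[Y_1]|\le C\sqrt{\log B}/B$, some $B=\mathrm{poly}(d/\tau)$ gives $\mathbb E_0\phi_0\le\tau^2/100$. Define, in order,

$$\theta=\Big(\frac{\tau^2}{100d}\Big)^2,\qquad\zeta_1=\frac{\theta^2}{8dB},\qquad r=\Big\lceil\frac{32}{\theta^2\zeta_1^4}\Big\rceil,\qquad D=(r+1)B,$$

$$\Lambda^2=\frac{dD}{\theta},\qquad\zeta_0=\min\Big\{\frac{\theta}{D\Lambda^2},\frac{\zeta_1^4}{4}\Big\}.$$

**Building feature spaces.** We construct spaces $W_j$ of functions of $Y_1,\dots,Y_j$. Each contains the constants and has dimension at most $r+1$. Inner products are taken under $\mathbb E_0$, and $W_0$ consists of the constants.

Given $W_{j-1}$, multiply each element of an orthonormal basis by $\sqrt B\,\mathbf 1\{Y_j\in I\}$, for each interval $I$. Collect these orthonormal functions in a vector $F_j$ of length at most $D$, and call their span $V_j$. Set

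$$\chi_j=\prod_{l\le j}\mathbf 1\{\|F_l\|\le\Lambda\},\qquad\chi_0=1.$$

Markov's inequality gives $\mathbb E_0(1-\chi_j)\le dD/\Lambda^2=\theta$. Define

$$m_j=\mathbb E[\Omega(X)\chi_jF_j\mid U,Z,Y_{>j}],\qquad M_j=\mathbb E[m_jm_j^\top].$$

Let $X'$ be obtained from $X$ by replacing $Y_{\le j}$ with $Y'_{\le j}$. Conditional independence gives

$$M_j=\mathbb E\big[\Omega(X)\Omega(X')\chi_j(Y)\chi_j(Y')F_j(Y)F_j(Y')^\top\big].\tag{13}$$

The integrand is bounded, so we can compute a symmetric estimate $\widehat M_j$ with operator norm error at most $\theta/4$.

If $\widehat M_j$ has at most $r$ eigenvalues above $3\theta/4$, let $W_j\subset V_j$ be spanned by the corresponding functions and the constants. Then

$$a^\top F_j\perp W_j\quad\Longrightarrow\quad\mathbb E|a^\top m_j|^2\le\theta\|a\|^2.\tag{14}$$

This also holds for complex $a$, by separating real and imaginary parts. All features can be evaluated recursively in polynomial time.

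**Too many large eigenvalues give a test.** Otherwise, let $Q$ collect $r$ orthonormal functions corresponding to eigenvalues above $3\theta/4$. Consider the event

$$E=\{(y,y'):\langle Q(y),Q(y')\rangle\ge r\theta/4\}.$$

The trace of $M_j$ on these $r$ directions is at least $r\theta/2$. By (13),

$$r\theta/2\le r\theta/4+\Lambda^2\,\mathbb E[\Omega(X)\mathbf 1_E(Y,Y')].$$

Hence $\mathbb E[\Omega(X)\mathbf 1_E]\ge r\theta/(4\Lambda^2)\ge\zeta_1$. This lower bound does not depend on $r$. With $u=\mathbb E[\Omega(X)\mid U]$ and $v=\mathbb P((Y,Y')\in E\mid U)$, it follows that $\mathbb E\min(u,v)\ge\zeta_1$.

The pair $(Y,Y')$ cannot be generated from $X$, so we transfer the event to a pair that can. For fresh $G_1,G_2\sim\gamma$, define $\widetilde Y,\widetilde Y'$ by

$$\frac{\widetilde Y+\widetilde Y'}{\sqrt2}=\sqrt{2\delta}\,X+\sqrt{1-2\delta}\,G_1,\qquad\frac{\widetilde Y-\widetilde Y'}{\sqrt2}=G_2.$$

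Given $U$, this pair has the same law as $(Y,Y')$. Average over $G_2$ and apply (6) conditionally on $U$, with correlation $\sqrt{2\delta}\le1/2$. Jensen's inequality then gives

$$\mathbb E[\Omega(X)\mathbf 1_E(\widetilde Y,\widetilde Y')]\ge\mathbb E(uv)^2\ge\zeta_1^4.$$

On the other hand, $\mathbb E_0\langle Q(Y),Q(Y')\rangle^2=r$, so $\mathbb P_0(E)\le16/(r\theta^2)\le\zeta_1^4/2$. The test $\mathbf 1_E(\widetilde Y,\widetilde Y')$ therefore has $\Delta>\zeta_0$, and we stop.

**Otherwise all low frequencies agree.** Suppose $W_1,\dots,W_d$ have been constructed. Use the tests $\phi_0$, $1-\chi_d$, the entries of $\chi_dF_d/\Lambda$, and the entries of $\chi_jF_jF_j^\top/\Lambda^2$ for all $j$. If each has $|\Delta|\le\zeta_0$, then

$$\mathbb E[\Omega(1-\chi_d)]\le2\theta,\qquad\mathbb E[\Omega\chi_jF_jF_j^\top]\preceq2I.\tag{15}$$

Fix $\xi$ with $\|\xi\|^2\le\log(1/\tau)$, and let $\psi_j=e^{i\xi_j[Y_j]}$. Put $f_0=1$, and let $f_j$ be the orthogonal projection of $f_{j-1}\psi_j\in V_j$ onto $W_j$, after complexifying both spaces. Then $\mathbb E_0|f_j|^2\le1$. Because each $W_j$ contains the constants,

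$$\mathbb E_0f_d=\prod_j\mathbb E_0\psi_j=\mathbb E_0e^{i\langle\xi,[Y]\rangle}.$$

Let $I_j=\mathbb E[\Omega\chi_jf_j\prod_{l>j}\psi_l]$. We have

$$I_{j-1}-I_j=\mathbb E\Big[\Omega(\chi_{j-1}-\chi_j)f_{j-1}\prod_{l\ge j}\psi_l\Big]+\mathbb E\Big[\Omega\chi_j(f_{j-1}\psi_j-f_j)\prod_{l>j}\psi_l\Big].$$

The first term has modulus at most $2\sqrt\theta$, by (15) and Cauchy–Schwarz. The second has modulus at most $\sqrt\theta$, by (14) after conditioning on $(U,Z,Y_{>j})$. Finally,

$$|I_d-\kappa\mathbb E_0f_d|\le\sqrt D\Lambda\zeta_0+|\mathbb E_0[(1-\chi_d)f_d]|\le2\sqrt\theta.$$

Thus $|\Delta(e^{i\langle\xi,[Y]\rangle})|\le(3d+2)\sqrt\theta$.

Since $\|\xi\|\le1/\tau$, undoing the discretization changes the test pointwise by at most $2\phi_0$. It changes $\Delta$ by at most $4\mathbb E_0\phi_0+2\zeta_0$. We conclude that $|\Delta(e^{i\langle\xi,Y\rangle})|\le\tau^2$. By (12), for $b=\sqrt\delta\,\xi$,

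$$|\Delta(e^{i\langle b,X\rangle})|=e^{(1-\delta)\|\xi\|^2/2}|\Delta(e^{i\langle\xi,Y\rangle})|\le\tau.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Put $\omega=\sqrt\delta R/(4m)$ and $z=r/(2i\omega)$. Define

$$\Psi(u)=\sum_{j=0}^m\binom zj(e^{i\omega u}-1)^j,\qquad\Phi=e^{-r^2/2}|\Psi|^2.$$

The frequencies of $\Phi$ have magnitude at most $m\omega\le\sqrt\delta R$. We use the bound $|\binom zj|\le(|z|+j)^j/j!$ three times.

First, the absolute Fourier coefficients of $\Psi$ sum to at most

$$\sum_{j\le m}\frac{(2|z|+2m)^j}{j!}\le\Big(\frac{2e(|z|+m)}m\Big)^m\le(17/\sqrt\delta)^m.$$

Squaring gives the coefficient bound for $\Phi$.

Second, let $|u|\le4R$. Then $\omega|u|\le1/50$, so the full binomial series converges to $e^{ru/2}$. Its $j$th term, for $j>m$, has modulus at most $(3eR^2/m)^j\le e^{-j}$. Hence $|\Psi(u)-e^{ru/2}|\le e^{-m}$. Since $e^{ru/2}\ge e^{-2R^2}$, the function $\Phi$ approximates $e^{ru-r^2/2}$ with relative error at most $3e^{-48R^2}$.

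Third, every real $u$ satisfies $|\Psi(u)|\le e^{(|z|+m)\omega|u|}\le e^{3R|u|/4}$. Therefore

$$\mathbb E[\Phi(Z);|Z|>4R]\le2e^{9R^2/8}\,\mathbb P(Z>5R/2)\le2e^{-2R^2}.$$

The last two estimates give the remaining claims. ∎

### A.3 Proof of Lemma 3

Let $p'=(1-\varepsilon)p+\varepsilon\overline\gamma$. This is a Gaussian convolution whose training samples we can simulate. Put

$$\kappa=\varepsilon/|S|,\qquad\tau=\kappa\varepsilon(\delta/289)^m,$$

with $m$ as in Lemma 2. Let $\zeta\le\varepsilon$ be as in Lemma 1.

Start from $g=1$ and maintain $g\ge\varepsilon$. Then $\Omega_c=\kappa\gamma_c/(g\overline\gamma)$ takes values in $[0,1]$. We track the potential

$$\mathcal J(g)=\int p'\log g-\int g\overline\gamma.$$

Each round performs one of the following updates, if either is available.

1. Estimate $\int g\overline\gamma$ to within $\varepsilon/2$. If the estimate exceeds $1+3\varepsilon/2$, multiply $g$ by $1-\varepsilon/2$.
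2. For each $c\in S$, apply Lemma 1 to $p'$ and $\Omega_c$, with the origin moved to $c$. If it returns $\phi$ with $\int\phi\Omega_cp'-\kappa\int\phi\gamma_c\ge\zeta$, multiply $g$ by $1+\zeta\phi\Omega_c/2$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, either update increases $\mathcal J$ by at least $\zeta^2/4$.

After the update, replace $g$ by $\max(g,\varepsilon)$. This cannot decrease $\mathcal J$. Indeed, its integrand is increasing in $g$ up to $p'/\overline\gamma$, which is at least $\varepsilon$.

Each round raises $g$ pointwise by at most one. After $n$ rounds,

$$-1+n\zeta^2/4\le\mathcal J(g)\le\log(1+n).$$

The process thus stops after $\mathrm{poly}(1/\zeta)$ rounds. We evaluate $g$ by replaying the updates. At termination $\int g\overline\gamma\le1+2\varepsilon$, which gives the stated bounds on $g$ and $\widehat p$.

Now write $a=c+re$ with $c\in S$, $\|e\|=1$ and $0\le r\le R$. Let

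$$G_a=\{x:|\langle e,x-c\rangle|\le4R\}.$$

Its complement has $\gamma_a$-mass at most $2e^{-9R^2/2}\le N^{-3}$.

Since $\log(1/\tau)\ge R^2$, the certificate of Lemma 1 covers every frequency of $\Phi(\langle e,x-c\rangle)$. Summing over these frequencies and dividing by $\kappa$ gives

$$\int\Phi(\langle e,x-c\rangle)\frac{\gamma_c\,p'}{g\overline\gamma}\le1+e^{-R^2}+\varepsilon.$$

The integrand is nonnegative. On $G_a$ we have $\Phi\gamma_c\ge(1-e^{-R^2})\gamma_a$. Using $p'\ge(1-\varepsilon)p$ and normalizing proves (8). ∎

### A.4 Proof of Lemma 4

Draw $v$ uniformly from $[1,2]$ and $y\sim p^{(v)}$. Return a Monte Carlo estimate of

$$a^*(y,v)=y+(1+v)\nabla\log\widehat p^{(v)}(y).$$

Fix a heavy $a$ within distance $R$ of $S$, and write $\alpha=N^{-2}$. The function $\min(p,\gamma_a)\mathbf 1_{G_a}$ has mass at least $\alpha/2$. Let $\rho$ be its normalization. Then

$$\rho\le\frac2\alpha\min(p,\gamma_a),\qquad\int\frac{\rho^2}{\widehat p}\le\frac4{\alpha^2}\int_{G_a}\frac{p\gamma_a}{\widehat p}\le\frac8{\alpha^2}.$$

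Hence $\mathsf{KL}(\rho\|\gamma_a)+\mathsf{KL}(\rho\|\widehat p)\le\log(16/\alpha^3)\le7L$. Apply (7) to both divergences to obtain

$$\int_1^2\mathbb E_{y\sim\rho^{(v)}}\Big\|\nabla\log\widehat p^{(v)}(y)+\frac{y-a}{1+v}\Big\|^2dv\le28L.$$

When $y\sim\rho^{(v)}$, it follows that $\mathbb E\|a^*-a\|^2\le252L$. Thus $\|a^*-a\|\le29\sqrt L$ with probability at least $2/3$.

Since $\rho\le2\gamma_a/\alpha$, the variance bound (9) has expectation $\mathrm{poly}(\Gamma)$. Polynomially many posterior draws therefore make the Monte Carlo error at most one with probability at least $5/6$.

Under $\rho^{(v)}$, the output lies within $30\sqrt L=R/2$ of $a$ with probability at least $1/2$. The inequality $p^{(v)}\ge(\alpha/2)\rho^{(v)}$ finishes the proof. ∎

## Appendix B: Proof of the remaining results

### B.1 Proof of Theorem 2

We use a birthday argument, as Bousquet et al. (2019) do for TV distance.

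Let $s=d^{-2/3}$, $\nu_0=\mathcal N(0,sI_d)$ and $p_0=\nu_0*\gamma$. Direct calculation gives $\mathsf A(p_0,\gamma)=1-O(ds^2)=1-o(1)$. Put $m=\lceil\exp(d^{1/4})\rceil$ and $c_j=jd\,e_1$ for $j\le M$.

Choose a uniformly random $K$-subset $I\subset[M]$. For $j\in I$, let $\nu_j=\nu_0$. For $j\notin I$, let $\nu_j$ be the empirical measure of $m$ independent draws from $\nu_0$. Define

$$\nu=\frac1M\sum_{j=1}^M\nu_j(\cdot-c_j),\qquad q=\frac1K\sum_{j\in I}\gamma_{c_j}.$$

Cauchy–Schwarz gives $\mathsf A(p,q)\ge\sqrt{K/M}\,\mathsf A(p_0,\gamma)$ for every realization.

Let $n$ be the sample size. Except with probability $n^2/m=o(1)$, no atom is sampled twice. We can therefore simulate the experiment up to $o(1)$ error as follows. Draw the sample from $M^{-1}\sum_j\nu_0(\cdot-c_j)$, independently of $(I,\nu)$, and then overwrite at most $n$ atoms with the corresponding sample points. Overwriting changes $p$ by at most $n/m$ in TV. It thus suffices to bound $\mathbb E\,\mathsf A(p,f)$ uniformly over fixed densities $f$.

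The components in $I$ contribute at most

$$\frac KM\cdot\frac1{\sqrt M}\sum_{j=1}^M\mathsf A(p_0(\cdot-c_j),f)\le\frac KM+o(1),$$

because the functions $\sqrt{p_0(\cdot-c_j)}$ are asymptotically orthonormal.

For $j\notin I$, translate $c_j$ to zero and let $E_u=\{x:\gamma_u(x)\ge m^2p_0(x)\}$. For each $x$, Markov's inequality gives $\nu_0\{u:x\in E_u\}\le m^{-2}$. The union $E$ of these sets over the atoms of $\nu_j$ therefore has expected $f$-mass at most $1/m$.

If $U\sim\nu_0$ and $X\sim\gamma_U$, then $\log(\gamma_U(X)/p_0(X))$ has mean $\frac d2\log(1+s)\sim d^{1/3}/2$ and variance at most $d^{1/3}$. It exceeds $2\log m$ with probability $1-o(1)$. Hence

$$\mathbb E\,\mathsf A(\nu_j*\gamma,f)\le\mathbb E\sqrt{f(E)}+\mathbb E\sqrt{(\nu_j*\gamma)(E^c)}=o(1).$$

Summing the contributions proves the bound on average over $\nu$, and hence for some realization. ∎

### B.2 Proof of Corollary 1

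Write $\eta=\varepsilon_{\mathsf{apprx}}+\varepsilon$, which we may assume is small. Let $\widetilde q$ be the normalization of $q_{\mathrm H}$. By (10) and (11), both $\mathsf H^2(p,\widetilde q)$ and $\mathsf H^2(\widetilde q,\widehat p)$ are $O(\eta)$. Also

$$\int\widetilde q^{\,2}/\widehat p\le2|S_0|e^{R^2}/\varepsilon\le N^C.$$

For $\Lambda\ge e$ and $x\ge0$, considering $x\le\Lambda$ and $x>\Lambda$ separately gives

$$x\log x-x+1\le C\log\Lambda\,\big((\sqrt x-1)^2+x^2/\Lambda\big).$$

Take $x=\widetilde q/\widehat p$ and $\Lambda=N^{C+1}$, and integrate against $\widehat p$. This yields $\mathsf{KL}(\widetilde q\|\widehat p)\lesssim L\eta$.

Let $U$ follow the mixing measure of $\widetilde q$, and let $V_u=uU+B_u$ for a Brownian motion $B$. Put $D_u=\mathbb E[U\mid V_u]$ and $\mathsf m(u)=\mathbb E\|U-D_u\|^2$. In its own filtration, $V$ has drift $D_u$, and $D$ is a martingale. The I-MMSE identity (Guo et al., 2005) gives $\int_0^1\mathsf m=2I(U;V_1)\le2\log K$. Define

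$$\widehat D_u(y)=y+u^{-1}\nabla\log\widehat p^{(1/u-1)}(y).$$

Tweedie's formula, (7), and the substitution $v=1/u-1$ give

$$\int_0^1\mathbb E\|D_u-\widehat D_u(V_u/u)\|^2du\le2\,\mathsf{KL}(\widetilde q\|\widehat p)\lesssim L\eta.\tag{16}$$

Set $u_t=e^{-th}$. At step $t$, draw $u$ uniformly from $[u_{t+1},u_t]$ and $G\sim\gamma$, and use

$$\widehat s_t(x)=-x+\sqrt{u_t}\,\widehat D_u\big(x/\sqrt{u_t}+\sqrt{1/u-1/u_t}\,G\big).$$

In the variables $\sqrt{u_t}Y_t$, recursion (2) is an Euler scheme for $V$ with this estimate of the drift. The initialization costs at most $u_TT^{2c_R}/2=1/(2T)$ in KL. Girsanov's bound, martingale orthogonality and (16) imply

$$\mathsf{KL}(\widetilde q\|p_{Y_0})\lesssim\frac1T+L\eta+\sum_{t=1}^T(u_{t-1}-u_t)\big(\mathsf m(u_{t+1})-\mathsf m(u_{t-1})\big).$$

Summation by parts and monotonicity of $\mathsf m$ bound the sum by $Ch\int_0^1\mathsf m\lesssim h\log K$. By (9), polynomially many posterior draws make the additional Monte Carlo contribution at most $\varepsilon$. Pinsker's inequality and the triangle inequality complete the proof. ∎

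### B.3 Proof of Corollary 2

Set $\delta_0=\varepsilon^2/L$ and $s=1-\delta_0$. A superscript $+$ denotes convolution with $\mathcal N(0,(1/s-1)I_d)$.

After rescaling by $\sqrt s$, samples from $p$ satisfy Assumption 2 for the target $p^+$, with parameter $\delta_0$. Run the algorithm, and let $f$ and $S$ be its output density and centers in the original scale. Define heavy means with respect to this problem. By (11) and data processing,

$$\mathsf A(q_{\mathrm H}^+,f)\ge\mathsf A(p,q)^2-C\varepsilon.$$

Let $c(y)$ be the nearest point of $S$ to $y$. Let $\widehat p$ be the image of $f$ under the kernel

$$y\mapsto sy+\delta_0c(y)+\sqrt{\delta_0}\,G.$$

Fix a heavy mean $a$ with nearest center $c^*$, and let $y=a+Z/\sqrt s$. Expanding $\|y-c(y)\|^2\le\|y-c^*\|^2$ gives

$$\|c(y)-a\|\le\|c^*-a\|+\frac2{\sqrt s}\max_{c\ne c^*}\Big\langle Z,\frac{c-c^*}{\|c-c^*\|}\Big\rangle_+.$$

Thus $\mathbb E\|c(y)-a\|^2\le CL$. If $c(y)$ were replaced by $a$, the kernel would output exactly $\gamma_a$. The replacement costs at most $\frac{\delta_0}2\mathbb E\|c(y)-a\|^2\le C\varepsilon^2$ in KL.

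Convexity and data processing now give $\mathsf A(q,\widehat p)\ge\mathsf A(p,q)^2-C\varepsilon$. Therefore

$$\mathsf H^2(p,\widehat p)\le2\mathsf H^2(p,q)+2\mathsf H^2(q,\widehat p)\le6\mathsf H^2(p,q)+C\varepsilon.$$

Substituting $\delta_0$ in (3) gives the running time. ∎

### B.4 Proof of Proposition 1

We follow the moment-matching method of Diakonikolas, Kane and Stewart (2017). Function norms refer to the standard Gaussian measure. Put

$$r^2=40\log K,\qquad\rho=r/\sqrt\beta,\qquad\ell(z)=e^{\rho z-\rho^2/2}-1,\qquad m=\lfloor c_0\log K\rfloor.$$

For a polynomial $P$ of degree at most $m$, hypercontractivity gives $\|P\|_2\le3^m\|P\|_1$. If $c_0=c_0(\beta)$ is small, the Hermite expansion of $\ell$ then yields

$$|\mathbb E[\ell P]|\le(9e\rho^2/m)^{m/2}\|P\|_1\le K^{1/8}\|P\|_1.$$

By Hahn–Banach, there is $g$ with $\|g\|_\infty\le K^{1/8}$ such that $h=\ell-g$ is orthogonal to all these polynomials.

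Let $v_1,\dots,v_K$ be a uniformly random orthonormal basis, let $\eta=K^{-1/4}$, and set $S(z)=K^{-1}\sum_kg(\langle v_k,z\rangle)$. Clip $S$ to $[-\eta/2,\eta/2]$ and subtract the mean to obtain $\widetilde S$. Then $|\widetilde S|\le\eta$, and Hoeffding's inequality gives $\|S-\widetilde S\|_1\le e^{-\Omega(K^{1/4})}$.

Let $\nu$ be the law of $\sqrt\beta\,z$, where $z$ has the following density relative to $\gamma$:

$$\frac{1-\eta}K\sum_k\big(1+\ell(\langle v_k,z\rangle)\big)+\eta-(1-\eta)\widetilde S=1+(1-\eta)\Big[\frac1K\sum_kh(\langle v_k,z\rangle)+S-\widetilde S\Big].$$

The left side shows that $p\ge(1-\eta)K^{-1}\sum_k\gamma_{rv_k}$, which proves the TV claim.

Write $h_v=h(\langle v,\cdot\rangle)$. For independent uniform unit vectors $v,v'$ and any $|\phi|\le1$, bounding an operator norm by a Hilbert–Schmidt norm gives

$$\mathbb E_v\langle\phi,h_v\rangle^2\le\big(\mathbb E\langle h_v,h_{v'}\rangle^2\big)^{1/2}\le\|h\|_2^2\big(\mathbb E\langle v,v'\rangle^{2m}\big)^{1/2}\le K^{O(1/\beta)}(2m/d)^{m/2}.$$

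This is $K^{-\Omega(\log K)}$. By Markov's inequality and a union bound, with probability $1-o(1)$ the oracle may answer every query according to $\mathcal N(0,\beta I_d)$. The output produced by these answers is independent of the basis.

Finally, let $E=\{x:\|x\|^2\le2d,\ \max_k\langle v_k,x\rangle\ge r/2\}$. We have $p(E)=1-o(1)$, while each fixed point lies in $E$ with probability at most $Ke^{-r^2/16}=o(1)$. An output independent of the basis therefore has expected affinity $o(1)$ with $p$. ∎

## References

- Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969.
- Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2018). Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*.
- Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R. and Tang, E. (2025). Learning the closest product state. *STOC*.
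- Bakshi, A., Diakonikolas, I., Jia, H., Kane, D., Kothari, P. and Vempala, S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*.
- Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics*.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*.
- Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. *Journal of Computer and System Sciences*.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Diakonikolas, I., Iakovidis, G., Kane, D. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*.
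- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Gatmiry, K., Chen, S. and Salim, A. (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
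- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*.
- He, H. and Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.
- Kothari, P., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*.
- *Learning Gaussian mixture models using PSD density fitting* (2026). arXiv:2612.38154.
- Li, G., Cai, C. and Wei, Y. (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv preprint.
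- Lindsay, B. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*.
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Tuan, D. N. and Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
- Wainwright, M. J. (2026). Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
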